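\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{invariant}{Invariant}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\mg}{\mathbf{G}}
\newcommand{\mm}{\mathbf{M}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Diff}{\mathsf{Diff}}
\newcommand{\Full}{\mathsf{Full}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\hc}{\hat{c}}

\title{Quantum Speedups for Well-Supported Equilibria of Zero-Sum Games\\ via Dynamic Difference Sampling}
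\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a quantum computer with oracle access to a payoff matrix in $[-1,1]^{m\times n}$ can write down an $\eps$-\emph{well-supported} Nash equilibrium of the associated zero-sum game in time $\tO(\sqrt{m+n}\cdot\eps^{-2})$. In such an equilibrium every action that is played is within $\eps$ of a best response. The algorithm of \cite{BGJST23} takes time $\tO(\sqrt{m+n}\cdot\eps^{-2.5}+\eps^{-3})$ to guarantee this only on average, and time $\tO(\sqrt{m+n}\cdot\eps^{-5}+\eps^{-6})$ when combined with the standard conversion to a well-supported equilibrium. A classical version of our method takes time $\tO((m+n)\cdot\eps^{-2})$, improving the $\tO((m+n)\cdot\eps^{-4})$ query bound of \cite{FS16}. The proof combines a linearly convergent form of sampled fictitious play with a quantum data structure that samples from the difference of two nearby Gibbs measures, at a cost that does not grow as they approach each other.
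\end{abstract}

\section{Introduction}

Quantum algorithms can solve several basic optimization problems in time proportional to the square root of the dimension. Zero-sum games are a central example \cite{vAG19,LCW19,BGJST23,GJLW23}. The solvers in these works accelerate a no-regret algorithm and return the average of its iterates. Their guarantee is an average as well: a constant fraction of the probability they output may sit on actions that are not $\eps$-optimal, and some of it may sit on actions that are far from optimal. The standard way of removing such actions squares the accuracy parameter. This leads to the following question.

\begin{quote}
\emph{Can a sublinear-time solver guarantee that every action it plays is nearly optimal, without a worse dependence on the accuracy?}
\end{quote}

We answer it affirmatively. Our main theorem strengthens the conclusion of the main theorem of Bouland, Getachew, Jin, Sidford and Tian \cite{BGJST23} from an approximate equilibrium to a well-supported one, and it also has a smaller running time for all values of the parameters.

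\subsection{Zero-sum games}

Let $\ma\in[-1,1]^{m\times n}$ and let $\Delta^d$ be the probability simplex in $\R^d$. The row player picks $u\in\Delta^m$ to minimize $u^\top\ma v$, and the column player picks $v\in\Delta^n$ to maximize it. The pair $(u,v)$ is an \emph{$\eps$-approximate Nash equilibrium (NE)} if $\max_j[\ma^\top u]_j-\min_i[\ma v]_i\le\eps$. It is an \emph{$\eps$-well-supported Nash equilibrium (WSNE)} if
\[
u_i>0\ \Longrightarrow\ [\ma v]_i\le\min_{i'}[\ma v]_{i'}+\eps,
\qquad
v_j>0\ \Longrightarrow\ [\ma^\top u]_j\ge\max_{j'}[\ma^\top u]_{j'}-\eps .
\]
These are the two standard notions of approximate equilibrium, and an $\frac\eps2$-WSNE is an $\eps$-approximate NE. The second notion is a backward error guarantee. If we lower each played row and raise each played column by its suboptimality, an $\eps$-WSNE becomes an \emph{exact} equilibrium of a zero-sum game whose entries are within $\eps$ of those of $\ma$.

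The known conversion in the other direction starts from a $\Theta(\eps^2)$-approximate NE and deletes its bad actions \cite{CDT09}. The square appears because an $\eps^2$-approximate NE can place mass $\eps$ on actions that are $\eps$-suboptimal, and deleting that mass moves the opponent's payoffs by up to $\eps$. Fearnley and Savani \cite{FS16} obtained in this way a classical algorithm with $\tO((m+n)\eps^{-4})$ queries. The same conversion applied to \cite{BGJST23} gives quantum time $\tO(\sqrt{m+n}\cdot\eps^{-5}+\eps^{-6})$. Even a solver for approximate NEs with an $\eps^{-2}$ dependence would give only $\eps^{-4}$.

\paragraph{Our result.} We compute well-supported equilibria directly.

\begin{theorem}[informal, see Theorem~\ref{thm:main}]\label{thm:informal}
Given a quantum oracle for $\ma\in[-1,1]^{m\times n}$ and $\eps\in(0,1)$, a classical description of an $\eps$-WSNE can be computed with high probability in time $\tO(\sqrt{m+n}\cdot\eps^{-2})$. A classical algorithm does the same in time $\tO((m+n)\cdot\eps^{-2})$.
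\end{theorem}

\subsection{Dynamic difference sampling}

A strategy that is a Gibbs distribution of its own payoff vector, at temperature about $\eps$, has almost no mass on bad actions. This stays true if the payoff vector has an entrywise error of about $\eps$. We therefore never try to average the sampling error away. We freeze it, treat it as part of the game, and converge linearly to the regularized equilibrium of the perturbed game. For this to work, each new error must be proportional to the distance still to be travelled. So we must sample from the \emph{difference} between the current Gibbs measure and a recent one.

In the following problem, a vector is \emph{stored with weight $\omega$} if we can quickly sample a one-sparse unbiased estimate of it of magnitude at most $\omega$ (see Section~\ref{sec:prelims}). One may think of $\omega$ as its $\ell_1$ norm. The symbol $\Lambda$ denotes a logarithmic factor.

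\begin{problem}[Difference sampling]\label{prob:diff}
We are given a quantum oracle for $\mg\in[-1,1]^{N\times N}$, integers $k,R\ge1$, a scale $\rho\in(0,1]$ and a bound $H\ge1$. A vector $x_0$, stored with weight $R$, undergoes at most $kR$ adaptively chosen updates $x_{t+1}-x_t$, each stored with weight $\rho/k$. Let $c=\exp(\mg x_0)$ and $p_t=\exp(\mg x_t)$. We are promised that
\begin{equation}\label{eq:promise}
\norm{c}_1+\rho^{-1}\norm{p_t-c}_1\le H .
\end{equation}
Before each update we must output a vector with $O(\Lambda)$ nonzero entries and $\ell_1$ norm $O(\Lambda H\rho)$, whose mean given the past is $p_t-c$.
\end{problem}

\paragraph{Our result.} Subtracting a sample of $c$ from a sample of $p_t$ gives a vector that is too long by a factor of $1/\rho$, and we need $\rho$ to go below $\eps$. Our data structure has no polynomial dependence on $\rho$.

\begin{theorem}[informal, see Theorem~\ref{thm:sampler}]
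Problem~\ref{prob:diff} can be solved with high probability in total quantum time $\tO(R\sqrt{NkR}+kR^2)$.
\end{theorem}

In our application $k$ and $R$ are both $\tO(\eps^{-1})$.

\subsection{Related work}

\begin{table}[t]
\centering
\caption{\textbf{Sublinear algorithms for zero-sum games}, with $d=m+n$ and logarithmic factors omitted. Starred entries come from running the algorithm at accuracy $\Theta(\eps^2)$ and deleting bad actions. The bounds of \cite{FS16,SJLM26} count queries.}\label{tab:main}
\medskip
\begin{tabular}{llll}
\toprule
Method & Model & $\eps$-approximate NE & $\eps$-WSNE\\
\midrule
\cite{GK95,FS16} & classical & $d\,\eps^{-2}$ & $d\,\eps^{-4}$ $(*)$\\
Theorem~\ref{thm:informal} & classical & $d\,\eps^{-2}$ & $d\,\eps^{-2}$\\
\midrule
\cite{vAG19} & quantum & $\sqrt d\,\eps^{-3}$ & $\sqrt d\,\eps^{-6}$ $(*)$\\
\cite{BGJST23} & quantum & $\sqrt d\,\eps^{-2.5}+\eps^{-3}$ & $\sqrt d\,\eps^{-5}+\eps^{-6}$ $(*)$\\
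\cite{SJLM26} & quantum & $d\,\eps^{-4/3}$ & $d\,\eps^{-8/3}$ $(*)$\\
Theorem~\ref{thm:informal} & quantum & $\sqrt d\,\eps^{-2}$ & $\sqrt d\,\eps^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Quantum algorithms for games.} Table~\ref{tab:main} summarizes the closest results. The algorithms of \cite{vAG19,BGJST23} implement the method of Grigoriadis and Khachiyan \cite{GK95} with quantum Gibbs samplers. Gao, Ji, Li and Wang \cite{GJLW23} reach the same $\eps^{-2.5}$ dependence as \cite{BGJST23} with an optimistic method. Recently Sannia, Jasser, Lloyd and Menta \cite{SJLM26} found approximate NEs with $\tO((m+n)\eps^{-4/3})$ queries. Our bound is at most theirs when $m+n\ge\eps^{-4/3}$, which covers every case in which theirs is below $mn$. A lower bound of $\Omega(\sqrt{\max(m,n)\min(m,n,1/\eps)})$ queries appears in \cite{SJLM26,Sen26}.

\paragraph{Optimization techniques.} Entropy-regularized equilibria are the quantal response equilibria of \cite{MP95}, and they can be computed at a linear rate from exact matrix-vector products \cite{CWC21}. Our potential function is the usual one for smooth fictitious play \cite{HS02}. Sampling from the difference between an iterate and an anchor is due to Carmon, Jin, Sidford and Tian \cite{CJST19}, who compute the payoff vector of each anchor exactly. In \cite{SJLM26} that vector is estimated afresh for each anchor, and estimating its change between anchors is suggested as future work. We update it recursively, as in \cite{NLST17}, and absorb the accumulated error into the game.

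\paragraph{Sampling techniques.} From \cite{BGJST23} we take the division into phases and the use of samples to find heavy coordinates, which then serve as hints for rejection sampling. A related idea appears in \cite{Ham22}. Interleaving amplitude amplification with increasingly expensive tests goes back to \cite{HMW03} and to variable-time search \cite{Amb10,AKV23}. We also use unbiased phase estimation \cite{vACGN23} and the Poisson estimator of an exponential \cite{BPRF06}.

\subsection{Future work}

We prove no lower bound, and we have not tried to reduce the logarithmic factors. It would be interesting to obtain well-supported equilibria at a cost governed by the sparsity of $\ma$, as \cite{vAG19} do for approximate NEs. Our convergence argument rests on monotonicity of the payoff operator, so it may also extend to zero-sum games among many players.

\subsection{Organization}

Section~\ref{sec:prelims} fixes notation and the model. Section~\ref{sec:overview} presents the algorithm and derives the main theorem from its components. Section~\ref{sec:oracle} constructs the difference sampler. Appendix~\ref{app:opt} contains the convergence analysis, and Appendix~\ref{app:quantum} proves the two quantum lemmas.

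\section{Preliminaries}\label{sec:prelims}

\paragraph{General notation.} We write $e_j$ for a standard basis vector and $\1$ for the all-ones vector, and we apply $\exp$ entrywise. The allowed failure probability is $\alpha$. Throughout,
\[
\Lambda:=\Big\lceil C\ln\frac{m+n}{\eps\alpha}\Big\rceil
\]
for a sufficiently large absolute constant $C$, and $\tO$ hides powers of $\Lambda$. We use freely that $\Lambda$ exceeds any fixed constant. A quantity is \emph{polynomially bounded} if it is at most a fixed polynomial, independent of $C$, in $m+n$, $\eps^{-1}$ and $\Lambda$. All dimensions, weights, iteration counts and inverse accuracies below are polynomially bounded, including $N,k,R,H$ and $1/\rho$ in Problem~\ref{prob:diff}.

A quantity is \emph{negligible} if it is $e^{-\Lambda}$ times a polynomially bounded one. When we say that a procedure has some guarantee, we mean that it can be coupled, with negligible probability of disagreement, to a procedure that has it. Means are specified up to negligible error. For large $C$ the total probability of disagreement is below $\alpha$, and every concentration bound we use has inverse-polynomial slack that absorbs the errors in the means.

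\paragraph{Computation model.} Time counts gates, oracle calls and classical operations. We assume a classical-write, quantum-read random access memory, as in \cite{vAG19} and as used for the sampling trees and hints of \cite{BGJST23}. Like \cite{BGJST23}, we treat arithmetic and elementary functions on machine words as exact.

\paragraph{Access model.} A quantum oracle for $\ma$ maps $|i,j,s\rangle$ to $|i,j,s\oplus\ma_{ij}\rangle$ in unit time. A vector $v$ is \emph{stored with weight $\omega$} if an $\tO(1)$-time classical procedure, reading the memory, turns uniformly random bits into a pair $(i,\theta)$ with $|\theta|\le\omega$ and $\E[\theta e_i]=v$. This implies $\norm v_1\le\omega$. A table of prefix sums stores an explicit sparse vector $v$ with weight $\norm v_1$. Updates remain stored once they are made. Hence a sum of $s$ consecutive updates of weight $\omega$ is stored with weight $s\omega$: pick one of them uniformly and multiply its sample by $s$.

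\section{Overview of approach}\label{sec:overview}

Section~\ref{ssec:alg} reduces the computation of a WSNE to difference sampling and proves the main theorem. Section~\ref{ssec:sampler} states our two quantum tools and outlines the sampler.

\subsection{Solving matrix games with a difference sampling oracle}\label{ssec:alg}

We first symmetrize the game as in \cite{GKT50} and add one dummy action. Let $N=m+n+2$ and $\ma'=\frac14(3\cdot\1\1^\top-\ma)$, whose entries lie in $[\frac12,1]$. Define
\[
\mb=\begin{pmatrix}0&\ma'&-\1&0\\-\ma'^\top&0&\1&0\\ \1^\top&-\1^\top&0&0\\0&0&0&0\end{pmatrix},\qquad
\mm=\beta\mb-\1\1^\top,\qquad
\beta=\frac{\Lambda^3}{\eps},\quad \gamma=\frac1{\beta^2\Lambda^{21}},\quad T=\Big\lceil\frac{10}\gamma\Big\rceil .
\]
The entries of $\mm$ have magnitude at most $2\beta$. Since $\mb$ is skew-symmetric, $y^\top\mm y=-(\1^\top y)^2\le0$ for all $y$. The term $-\1\1^\top$ keeps the total mass under control, so we never need a normalizing constant. Our goal is a vector $z$ with $\norm{z-\mm\exp(z)}_\infty=O(1)$.

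Algorithm~\ref{alg:main} maintains a sparse signed vector $w$. An oracle maintains, possibly implicitly, a vector $z$, and we write $p=\exp(z)$. Initially $z=\mm w$, and an update of $w$ has the effect
\[
z_{t+1}=z_t+\mm(w_{t+1}-w_t)+\nu_t .
\]
The noise $\nu_t$ is nonzero only in our implementation for small $N$, so on a first reading one may take $z=\mm w$. The algorithm runs in stages. Each stage has a scale $\rho$ and an \emph{anchor} $c$, which is the value of $p$ when the stage begins.

\begin{definition}[Difference oracle]\label{def:oracle}
A \emph{difference oracle} has the following guarantees, conditionally on the past, for as long as $\norm c_1+\rho^{-1}\norm{p-c}_1\le\Lambda^3$ has held.
\begin{enumerate}
\item $\Diff()$ returns an $\tO(1)$-sparse vector with mean $p-c$ and $\ell_1$ norm at most $\Lambda^5\rho$.
\item $\Full()$ returns a nonnegative $\tO(1)$-sparse vector with mean $p$ and $\ell_1$ norm at most $\Lambda^5$, supported on $\{j:z_j\ge-2\Lambda\}$.
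\item Each $\nu_t$ has mean zero and $\norm{\nu_t}_\infty\le b_t$, where the $b_t$ are fixed in advance and their squares sum over the stage to at most $\kappa^2$, for $\kappa:=\rho\Lambda^{-5}$.
\end{enumerate}
\end{definition}

\begin{algorithm}[H]
\caption{$\mathsf{WellSupportedSolver}$}\label{alg:main}
\DontPrintSemicolon
$w\gets\Lambda e_N$, \ $\hc\gets0$, \ $\rho\gets1$\;
\While{$\rho>1/(\beta\Lambda^3)$}{
Begin a stage with scale $\rho$ and anchor $c\gets p$\;
\For{$t=0$ \KwTo $T-1$}{
$\hD_t\gets\Diff()$ and $w\gets(1-\gamma)w+\gamma(\hc+\hD_t)$\;
}
$\hc\gets\hc+(\text{average of $T$ further calls to }\Diff())$\label{line:anchor}\;
$\rho\gets\rho/2$\;
}
Begin a last stage with anchor $c\gets p$, and let $\bar x$ be the average of $T$ calls to $\Full()$\;
\Return the first $m$ and the next $n$ coordinates of $\bar x$, each block normalized to sum to $1$\;
\end{algorithm}

The vector $\hc$ is a sparse stand-in for $c$, so the inner loop is fictitious play with $\hc+\hD_t$ in place of the smoothed best response $p$. The error $\mm(\hc-c)$ is never corrected. It changes by much less than $\rho$ in a stage of scale $\rho$, so it converges, and the iterates converge with it. The following guarantee is proved in Appendix~\ref{app:opt}.

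\begin{proposition}\label{prop:opt}
Run Algorithm~\ref{alg:main} with a difference oracle. Except with negligible probability, the condition in Definition~\ref{def:oracle} holds throughout and the output is an $\eps$-WSNE of $\ma$.
\end{proposition}

The updates have the form that Problem~\ref{prob:diff} requires.

\begin{lemma}\label{lem:steps}
Suppose all answers of $\Diff$ so far obey their sparsity and norm bounds. Then each stage begins with $\norm{w-\hc}_1\le5\Lambda^5\rho$ and $\norm w_1\le7\Lambda^5$, and each update of $w$ is stored with weight $6\gamma\Lambda^5\rho$. The bookkeeping takes time $\tO(T)$ per stage.
\end{lemma}
\begin{proof}
Initially $\norm{w-\hc}_1=\Lambda$. Within a stage, $w_{t+1}-w_t=\gamma(\hD_t-(w_t-\hc))$ and
\[
w_t-\hc=(1-\gamma)^t(w_0-\hc)+\sum_{s<t}\gamma(1-\gamma)^{t-1-s}\hD_s .
\]
This is a convex combination, and a truncated geometric random variable selects one of its terms. So $w_t-\hc$ is stored with weight $5\Lambda^5\rho$, which gives the claim on updates. After Line~\ref{line:anchor} we have $\norm{w-\hc}_1\le(5e^{-10}+2)\Lambda^5\rho\le5\Lambda^5\rho/2$. Summing over stages gives $\norm{\hc}_1\le2\Lambda^5$. We write $w$ and $\hc$ out explicitly only between stages.
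\end{proof}

We prove the next two statements in Section~\ref{sec:oracle}.

\begin{theorem}\label{thm:sampler}
Problem~\ref{prob:diff} can be solved in total quantum time $\tO(R\sqrt{NkR}+kR^2)$. Any output may be replaced, on request, by a nonnegative $O(\Lambda)$-sparse vector with mean $p_t$ and $\ell_1$ norm $O(\Lambda H)$, supported on $\{j:[p_t]_j\ge e^{-2\Lambda}\}$.
\end{theorem}

\begin{proposition}\label{prop:small}
If $N<\beta^2$, a difference oracle for Algorithm~\ref{alg:main} can be implemented in quantum time $\tO(\sqrt N\beta^2)$ per stage.
\end{proposition}

\begin{theorem}\label{thm:main}
Let $\ma\in[-1,1]^{m\times n}$ and $\eps,\alpha\in(0,1)$. Given a quantum oracle for $\ma$, a quantum algorithm running in time
\[
\frac{\sqrt{m+n}}{\eps^2}\cdot\mathrm{polylog}\Big(\frac{m+n}{\eps\alpha}\Big)
\]
lists the nonzero entries of a pair $(u,v)$ that is an $\eps$-WSNE with probability at least $1-\alpha$. A classical randomized algorithm has the same guarantee in time $\tO((m+n)\eps^{-2})$.
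\end{theorem}
\begin{proof}
There are $O(\Lambda)$ stages, so by Proposition~\ref{prop:opt} it suffices to implement the oracle for one stage in the stated time. If $N<\beta^2$ we use Proposition~\ref{prop:small}. Otherwise we set $\nu_t=0$ and apply Theorem~\ref{thm:sampler} with
\[
\mg=\frac{\mm}{2\beta},\qquad x=2\beta w,\qquad H=\Lambda^3,\qquad k=\Big\lfloor\frac{\beta\Lambda^{16}}{12}\Big\rfloor,\qquad R=\lceil\beta\Lambda^6\rceil .
\]
By Lemma~\ref{lem:steps}, $x_0$ has weight at most $14\beta\Lambda^5\le R$ and each update has weight $12\beta\gamma\Lambda^5\rho\le\rho/k$. A stage makes at most $2T\le kR$ calls, and we insert a zero update after each call that is not followed by an update. The outputs meet Definition~\ref{def:oracle} because $O(\Lambda H)\le\Lambda^5$. The time is $\tO(\sqrt N\beta^2+\beta^3)=\tO(\sqrt N\beta^2)$. We abort if the time bound is exceeded.

Classically, we keep $z=\mm w$, $c$ and $\mm\hc$ explicitly. For $\Diff$ we sample $j$ with probability proportional to $|p_j-c_j|$ and return $\norm{p-c}_1\,\mathrm{sign}(p_j-c_j)e_j$. For $\Full$ we sample $j$ proportionally to $p_j$ and return $\norm p_1e_j$, or $0$ if $z_j<-2\Lambda$. Each call and each update costs $O(N)$ operations.
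\end{proof}

\subsection{Difference sampling via filtered rejection sampling}\label{ssec:sampler}

All quantum computation is contained in two lemmas, which are assembled from known techniques in Appendix~\ref{app:quantum}.

\begin{lemma}[Estimation]\label{lem:est}
Let $v$ be stored with weight $\omega$ and let $\delta>0$. Given $j$, each of the following can be computed in time $\tO(1+\omega/\delta)$.
\begin{enumerate}
\item[(a)] A number within $\delta$ of $[\mg v]_j$, by a unitary circuit controlled on $j$.
\item[(b)] A number within $\delta$ of $[\mg v]_j$ whose mean is $[\mg v]_j$.
\item[(c)] For $\delta\le1$, a number within a factor $e^{\pm\delta}$ of $\exp([\mg v]_j)$ whose mean is $\exp([\mg v]_j)$, up to negligible relative error.
\end{enumerate}
\end{lemma}

\begin{lemma}[Nested amplification]\label{lem:amp}
Suppose a circuit of cost $\tO(1)$ prepares a random label. Let $\mathcal T_0,\dots,\mathcal T_L$, with $L=O(\Lambda)$, be tests controlled on the label, each acting on its own fresh qubits. Suppose $\mathcal T_\ell$ costs at most $3^\ell K$, where $K\ge1$, and let $\theta_\ell$ be the probability that $\mathcal T_0,\dots,\mathcal T_\ell$ all accept. There is a circuit of cost $\tO(3^LK)$ in which, conditionally on all tests accepting, the label and the test outputs have their original conditional law. If $\sum_{\ell<L}9^\ell\theta_\ell\le\frac18$, then all tests accept in this circuit with probability at least $\frac23\cdot9^L\theta_L$.
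\end{lemma}

We divide Problem~\ref{prob:diff} into $R$ phases of $k$ updates. In each phase we sample coordinates from an envelope proportional to $c_j+|p_j-c_j|/\rho$, which changes by only a constant factor during the phase. Evaluating the envelope up to a constant requires $[\mg(x_t-x_0)]_j$ to accuracy $\rho$. As $x_t-x_0$ has weight $\rho R$, this costs $\tO(R)$ whatever $\rho$ is.

Once the heavy coordinates have been listed, quantum rejection sampling needs $\sqrt{N/k}$ evaluations per sample. The total would be $R^2\sqrt{Nk}$, which is too large by a factor of $\sqrt R$. We save this factor by rejecting most coordinates cheaply. If an unlisted coordinate had about its present envelope value in many recent phases, then that value is small, since otherwise the coordinate would have been sampled and listed already. Comparing the present with the last $W$ phases costs only $\tO(W)$. On the other hand, a coordinate can reach a value unlike its recent ones only a limited number of times.

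\section{Difference sampling oracle implementation}\label{sec:oracle}

Phase $r\in\{0,\dots,R-1\}$ consists of the times $rk\le t<(r+1)k$. Define
\[
a_j=[\mg x_0]_j,\qquad f_r(j)=\frac{[\mg(x_{rk}-x_0)]_j}\rho,\qquad
\phi(f)=1+\frac{|e^{\rho f}-1|}\rho,\qquad \mu_r(j)=\frac{e^{a_j}\phi(f_r(j))}H .
\]
Then $|f_r(j)|\le R$, and \eqref{eq:promise} gives $\sum_j\mu_r(j)\le1$. For $f>0$ we have $(\ln\phi)'(f)=\rho+(1-\rho)/\phi(f)$ and $\phi(f)\ge1+f$. For $f<0$ we have $|(\ln\phi)'(f)|=(e^{\rho|f|}+(e^{\rho|f|}-1)/\rho)^{-1}$. Hence, for $f\ne0$,
\begin{equation}\label{eq:lip}
|(\ln\phi)'(f)|\le\min\Big\{1,\ \rho\cdot\1_{f>0}+\frac1{1+|f|}\Big\}.
\end{equation}

By Lemma~\ref{lem:est}(a), $a_j$ and $f_r(j)$ can be estimated within $D$ in time $\tO(1+R/D)$. We also use the following \emph{dyadic estimate}: in any range of $W$ phases, all differences $f_s(j)-f_{s'}(j)$ can be found within $\frac1{10}$ in total time $\tO(W)$. To do so, estimate the increment of $f$ over every dyadic subinterval within $\Lambda^{-2}$. An interval of $2^i$ phases costs $\tO(2^i)$, and each difference is a sum of $O(\Lambda)$ such increments. This can be done online, handling each interval when it ends.

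The data structure keeps a list of coordinates, initially empty. In phase $r$ it satisfies two invariants.

\begin{invariant}[Hints]\label{inv:hint}
For each listed $j$ we explicitly know a number $q_j\in[\mu_r(j),2\mu_r(j)]$, and we have a table of prefix sums of these numbers.
\end{invariant}
\begin{invariant}[Unlisted coordinates have been light]\label{inv:light}
Each unlisted $j$ has $2k\sum_{s<r}\mu_s(j)\le1$.
\end{invariant}

Sections~\ref{ssec:filters} and~\ref{ssec:draws} build a sampler assuming the invariants, Section~\ref{ssec:maintain} maintains them, and Sections~\ref{ssec:proof} and~\ref{ssec:small} prove Theorem~\ref{thm:sampler} and Proposition~\ref{prop:small}.

\subsection{Filters}\label{ssec:filters}

Let $1\le D\le R$ be an integer and let $W=\lceil R/D\rceil$. In phase $r$, the \emph{$D$-filter} receives an unlisted $j$ and a number $U\in[0,1]$, and acts as follows.
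\begin{enumerate}
\item Compute $\tilde a$ and $\tilde f$ within $D$ of $a_j$ and $f_r(j)$.
\item Let $\sigma=\max\{1,(|\tilde f|-D)/8\}$. If $\tilde f>0$, replace $\sigma$ by $\min\{\sigma,1/\rho\}$.
\item Compute the dyadic estimates of $f_s(j)-f_r(j)$ for $\max\{0,r-W\}\le s<r$. Let $\chi$ be the number of these estimates with magnitude at most $2\sigma$.
\item Accept if $U\le2kH^{-1}e^{\tilde a+2D}\phi(\tilde f)$ and $\chi U\le e^4$.
\end{enumerate}
Its cost is $\tO(R/D)$. Let $\pi_{r,D}$ be the probability, for uniform $j\in[N]$ and uniform $U$, that $j$ is unlisted at the start of phase $r$ and the filter accepts.

\begin{lemma}\label{lem:filter}
Under Invariant~\ref{inv:light}, the $D$-filter accepts whenever $U\le2k\mu_r(j)$. Moreover, for every sequence of updates obeying \eqref{eq:promise}, we have $\sum_r\pi_{r,D}=O(D^2\Lambda^2)$.
\end{lemma}
\begin{proof}
Fix $j$ and drop it from the notation. By \eqref{eq:lip}, the first threshold in Step 4 lies between $2k\mu_r$ and $2ke^{4D}\mu_r$.

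A phase $s$ counted by $\chi$ has $|f_s-f_r|\le3\sigma$. If $\sigma=1$, then $|\ln(\mu_s/\mu_r)|\le3$. If $\sigma>1$, then $|f_r|\ge8\sigma$ and $f_r$ has the sign of $\tilde f$. All points between $f_s$ and $f_r$ then have that sign and magnitude at least $5\sigma$, and $\rho\sigma\le1$ if the sign is positive. So \eqref{eq:lip} gives $|\ln(\mu_s/\mu_r)|\le3+\frac35$. In both cases $\mu_s\ge e^{-4}\mu_r$. Invariant~\ref{inv:light} now gives $2k\mu_r\chi\le e^4$, which proves the first claim.

For the second claim, the phases with $2ke^{4D}\mu_r\le1/R$ contribute at most $1$ to the total acceptance probability of $j$. Call the other phases \emph{relevant}. In them, $\ln\mu_r$ lies in a fixed interval of length $O(D+\Lambda)$. We divide the values $f_r$ of relevant phases into $O(D+\Lambda)$ cells, so that the cell containing $f_r$ has diameter at most the value of $\sigma$ used in phase $r$. Note that $(|\tilde f|-D)/8\ge|f_r|/16$ when $|f_r|\ge4D$.
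\begin{itemize}
\item The values with $|f|\le4D$ are covered by $O(D)$ unit intervals.
\item The values with $-R\le f<-4D$ or $4D<f\le16/\rho$ are covered by $O(\Lambda)$ intervals of the form $\pm[y,\frac{17}{16}y]$.
\item The remaining values have $f_r>16/\rho$, so $\sigma=1/\rho$ and $\ln\mu_r$ is within $1$ of $a+\rho f_r-\ln(\rho H)$. In relevant phases they therefore lie in a fixed interval of length $O(D+\Lambda)/\rho$, which we cut into pieces of length $1/\rho$.
\end{itemize}
Split the phases into at most $D$ blocks of at most $W$ consecutive phases. Fix a block and a cell. The $i$th relevant phase of the block whose value lies in the cell has $\chi\ge i-1$, so it accepts with probability $O(1/i)$. Summing over $i$, cells and blocks gives $O(\Lambda\cdot(D+\Lambda)\cdot D)$. Averaging over $j$ finishes the proof.
\end{proof}

Define the \emph{load} of phase $r$ as $\lambda_r=\sum_D\pi_{r,D}/D^2$, where $D$ ranges over the powers of $3$ up to $R$. Lemma~\ref{lem:filter} gives
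\begin{equation}\label{eq:load}
\sum_r\lambda_r=\tO(1).
\end{equation}

\subsection{Sampling from the envelope}\label{ssec:draws}

We do not know the total mass of $\mu_r$, and we know its entries only approximately. Two devices keep our estimates unbiased. We add an outcome $\star$ of known weight, and we output each coordinate together with the estimate that was used to accept it.

\begin{lemma}\label{lem:draw}
Assume both invariants in phase $r$. There are probability distributions $\mathcal D_j$ on $[\mu_r(j),2\mu_r(j)]$ for which we can generate independent \emph{draws}, with probabilities proportional to the weights
\[
k\ \text{ for }\star,\qquad kq_j\ \text{ for }(j,q_j)\text{ with $j$ listed},\qquad
\mathcal D_j(q)\min\{1,kq\}\ \text{ for }(j,q)\text{ with $j$ unlisted}.
\]
Each draw takes time $\tO\big(R+\sqrt{N/k}\,(1+R\sqrt{\lambda_r})\big)$.
\end{lemma}
\begin{proof}
Prepare a label as follows. Give weight $k$ to $\star$ and weight $kq_j$ to each listed pair $(j,q_j)$. Give weight $1$ to a separate \emph{trial} label for each $j\in[N]$, which carries a uniform $U\in[0,1]$. The total weight lies in $[N,N+3k]$. Every test below accepts $\star$ and the listed pairs, and rejects trial labels of listed coordinates.

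On the trial label of an unlisted $j$, the \emph{final test} estimates $a_j$ and $f_r(j)$ within $\frac1{10}$ in time $\tO(R)$. By \eqref{eq:lip} this yields a number $q\in[\mu_r(j),2\mu_r(j)]$, whose law we call $\mathcal D_j$. The test accepts if $U\le kq$. The accepted outcomes have the weights in the statement, and these sum to a number in $[k,3k]$. By Lemma~\ref{lem:filter}, running filters beforehand does not change them.

Let $L$ be the largest integer with $9^L\le N/(6k)$, or $L=0$ if $N<6k$. Call $h$ \emph{admissible} if $0\le h\le L$ and $3^h\le R$. For admissible $h$, let $\mathcal T_\ell$ be the $3^{h-\ell}$-filter for $\ell<h$ and the final test for $\ell=h$. For $\ell>h$ it makes no further check. Lemma~\ref{lem:amp}, with $K=\tO(R3^{-h})$, gives a circuit of cost $\tO(R3^{L-h})$ that outputs a correct draw whenever it accepts.

We have $\theta_\ell\le3k/N+\pi_{r,3^{h-\ell}}$ for $\ell<h$ and $\theta_\ell\le3k/N$ for $\ell\ge h$. Therefore
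\[
\sum_{\ell<L}9^\ell\theta_\ell\le\frac1{16}+\1_{h>0}\cdot9^h\lambda_r .
\]
Let $h^*$ be the largest admissible $h$ with $9^h\lambda_r\le\frac1{16}$, or $0$ if there is none. Its circuit accepts with probability at least $\frac23\cdot9^Lk/(N+3k)=\Omega(1)$. By maximality, $h^*=L$, or $3^{h^*+1}>R$, or $9^{h^*+1}\lambda_r>\frac1{16}$. In each case its cost is within the stated bound.

We do not know $h^*$, so we share time equally among the $O(\Lambda)$ admissible values of $h$, each repeating its circuit, and return the first accepted outcome. The circuits have fixed running times and the same conditional law, so the result has that law. Except with negligible probability, $O(\Lambda)$ repetitions of the circuit for $h^*$ suffice.
\end{proof}

A \emph{batch} is the sequence of draws obtained before the next $\star$. Each draw is $\star$ with probability at least $\frac13$, so a batch has length $O(\Lambda)$ except with negligible probability. A set of outcomes of total weight $\omega$, not containing $\star$, occurs $\omega/k$ times per batch in expectation. It is absent from a batch with probability $(1+\omega/k)^{-1}$.

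\subsection{Maintaining invariants}\label{ssec:maintain}

At the start of each phase we refresh the hints and generate $4\Lambda k$ batches. We then add every coordinate seen in these batches to the list and compute its hint. We call this the \emph{discovery step}.

\begin{lemma}\label{lem:maintain}
Except with negligible probability, both invariants hold in every phase, and after the discovery step of phase $r$ every unlisted $j$ has $2k\mu_r(j)\le1$. Maintaining the hints costs $\tO(R)$ in total for each coordinate that is ever listed, and $\tO(kR)$ coordinates are listed.
\end{lemma}
\begin{proof}
For a listed $j$, estimate $a_j$ once within $\frac1{10}$, and run the dyadic estimate over all $R$ phases, catching up on past phases when $j$ is added. As $f_0=0$, this gives each $f_r(j)$ within $\frac1{10}$, and hence a hint by \eqref{eq:lip}. The table is rebuilt once per phase. Each phase lists $O(\Lambda^2k)$ coordinates.

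Fix $j$ and let $Z_r=\sum_{s\le r}\min\{1,k\mu_s(j)\}$, which is determined before the discovery step of phase $r$. If the invariants hold at that point and $j$ is unlisted, the step misses $j$ with probability at most
\[
\big(1+\min\{1/k,\mu_r(j)\}\big)^{-4\Lambda k}\le\exp\big(-2\Lambda\min\{1,k\mu_r(j)\}\big).
\]
Thus $e^{2\Lambda Z_r}$, multiplied by the indicator that $j$ is unlisted after this step, is a nonnegative supermartingale until an invariant first fails. It starts at $1$, so it exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. By a union bound over $j$, every coordinate that remains unlisted has $Z_r\le\frac12$, that is, $2k\sum_{s\le r}\mu_s(j)\le1$. This gives the claim for phase $r$ and Invariant~\ref{inv:light} for phase $r+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sampler}}\label{ssec:proof}

\begin{proof}
After the discovery step, $\min\{1,kq\}=kq$ for every unlisted outcome in Lemma~\ref{lem:draw}. So for every coordinate $j$, listed or not, the sum of $1/q$ over the pairs $(j,q)$ in a batch has mean $1$.

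At time $t$ of phase $r$, generate a fresh batch. For each pair $(j,q)$ in it, use Lemma~\ref{lem:est}(c) to compute fresh independent estimates $X$ of $e^{a_j}$, with $\delta=1$, and $Y$ of $\exp([\mg(x_t-x_0)]_j)$, with $\delta=\rho$. Each costs $\tO(R)$. Output
\[
\sum_{(j,q)\text{ in the batch}}\frac{X(Y-1)}q\,e_j .
\]
Since $\E[X(Y-1)]=[p_t-c]_j$, the output has mean $p_t-c$. Next, $\norm{x_t-x_{rk}}_1\le\rho$, so $Y=e^{\rho f}$ for some $f$ within $2$ of $f_r(j)$. By \eqref{eq:lip},
\[
|X(Y-1)|\le e^{a_j+1}\rho\,\phi(f)\le e^3\rho H\mu_r(j)\le e^3\rho Hq .
\]
The output therefore has $\ell_1$ norm $O(\Lambda H\rho)$.

To estimate $p_t$ itself, replace $X(Y-1)$ by $XY$, which is at most $e^3Hq$ because $e^{\rho f}\le\phi(f)$. Drop the terms with $XY<e^{-\Lambda}$. This changes the mean negligibly, and the remaining terms have $[p_t]_j\ge e^{-\Lambda-2}$.

The hints and the estimates $X,Y$ cost $\tO(kR^2)$ in total. Each phase makes $\tO(k)$ draws. By Lemma~\ref{lem:draw}, the Cauchy--Schwarz inequality and \eqref{eq:load}, the draws cost
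\[
\tO\Big(kR^2+\sqrt{Nk}\Big(R+R\sum_r\sqrt{\lambda_r}\Big)\Big)=\tO\big(kR^2+R\sqrt{NkR}\big).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:small}}\label{ssec:small}

When $N<\beta^2$ we can afford to list every coordinate, but not to spend $\tO(\beta)$ on each sample. We shorten the estimates by recording $z$ explicitly from time to time.

\begin{proof}
Use $\mg,x,H,k,R$ from the proof of Theorem~\ref{thm:main}. Let $S=\lceil\beta/\sqrt N\rceil\le2\beta/\sqrt N$, and place $S$ evenly spaced \emph{checkpoints} among the $T$ updates of the stage, the last at time $T$. Time $0$ also counts as a checkpoint. We keep $z$ explicitly at each checkpoint. This is possible at time $0$, since $z=-\Lambda\1$ initially and every stage ends at a checkpoint.

At a checkpoint $t$ with predecessor $t'$, estimate each coordinate of $\mm(w_t-w_{t'})$ within $\kappa/\sqrt S$ by Lemma~\ref{lem:est}(b), and \emph{define} $z_t$ to be $z_{t'}$ plus the estimate. The estimation error is the noise $\nu_{t-1}$, and the other updates have no noise. This satisfies the third item of Definition~\ref{def:oracle}. The vector $x_t-x_{t'}$ has weight $\tO(\rho\beta/S)$, so all checkpoints together cost
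\[
\tO\big(NS\cdot\beta/\sqrt S\big)=\tO(N^{3/4}\beta^{3/2})=\tO(\sqrt N\beta^2).
\]

Set $a=z_0$, and define $f_r$ and $\mu_r$ as before. List every coordinate and maintain the hints as in Lemma~\ref{lem:maintain}, at cost $\tO(NR)=\tO(\sqrt N\beta^2)$. By Azuma's inequality, the noise accumulated during the stage stays below $\rho$ in every coordinate. So in phase $r$ we have $|[z_t]_j-a_j-\rho f_r(j)|\le2\rho$, and \eqref{eq:lip} gives $Hq_j=\Theta(c_j+|[p_t]_j-c_j|/\rho)$. In particular $\norm q_1=O(1)$.

To answer a call at time $t$, sample $j$ with probability $q_j/\norm q_1$. Let $t'\le t$ be the latest checkpoint. Let $Z$ be $\exp([z_{t'}]_j)$ times the estimate of $\exp([\mg(x_t-x_{t'})]_j)$ from Lemma~\ref{lem:est}(c), with $\delta=\rho$. This costs $\tO(1+\beta/S)=\tO(\sqrt N)$. The number $Z$ has mean $[p_t]_j$ and is within a factor $e^{\pm\rho}$ of it. For $\Diff$, return $(Z-c_j)\norm q_1e_j/q_j$, which has norm $O(\rho H)$. For $\Full$, return $Z\norm q_1e_j/q_j$, which has norm $O(H)$, or return $0$ if $Z<e^{-\Lambda}$. There are $\tO(\beta^2)$ calls in a stage.
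\end{proof}

\appendix

\section{Solving matrix games with a difference sampling oracle}\label{app:opt}

This appendix proves Proposition~\ref{prop:opt}. We first check that the symmetrization preserves well-supported equilibria.

\begin{lemma}\label{lem:sym}
Let $x=(u,v,\tau,0)\in\Delta^N$ and $\delta\le\frac1{45}$. Suppose $[\mb x]_j\le\delta$ for all $j$, and $[\mb x]_j\ge-\delta$ whenever $x_j>0$. Then $(u/\norm u_1,v/\norm v_1)$ is a $40\delta$-WSNE of $\ma$.
\end{lemma}
\begin{proof}
We have $\mb x=(\ma'v-\tau\1,\ \tau\1-\ma'^\top u,\ \norm u_1-\norm v_1,\ 0)$. The upper bound on $\mb x$ gives
\[
\tfrac12\norm v_1\le\tau+\delta,\qquad\tau\le\norm u_1+\delta,\qquad\norm u_1\le\norm v_1+\delta .
\]
Hence $1\le4\norm u_1+5\delta$, and both $\norm u_1$ and $\norm v_1$ are at least $\frac14-\frac94\delta\ge\frac15$. If $u_i>0$, then $[\ma'v]_{i'}-[\ma'v]_i\le2\delta$ for every $i'$, that is, $[\ma v]_i-[\ma v]_{i'}\le8\delta$. Similarly, if $v_j>0$, then $[\ma^\top u]_{j'}-[\ma^\top u]_j\le8\delta$ for every $j'$. Normalizing loses a factor of at most $5$.
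\end{proof}

For $y\ge0$ and $p>0$, let $\KL(y\|p)=\sum_j(y_j\ln(y_j/p_j)-y_j+p_j)$. This is nonnegative and convex in $y$, and
\begin{equation}\label{eq:pinsker}
\norm{y-p}_1^2\le2\max\{\norm y_1,\norm p_1\}\,\KL(y\|p).
\end{equation}
Inequality \eqref{eq:pinsker} follows from Taylor's theorem, because $\sum_jd_j^2/x_j\ge\norm d_1^2/\norm x_1$ for all $d$ and all $x>0$.

For the analysis only, let $y$ start at $\Lambda e_N$, and set $y_{t+1}=(1-\gamma)y_t+\gamma p_t$ at each update of $w$. Thus $y$ is the exact average that $w$ imitates. Define
\[
V=\KL(y\|p),\qquad\zeta=\mm\big(w-y-(\hc-c)\big),\qquad\xi=\mm(\hc-c)+(\text{sum of all noise vectors so far}).
\]
Then $z=\mm y+\xi+\zeta$. Here $\xi$ is the frozen error and $\zeta$ is the transient error. Within a stage, with $\eta_t:=\gamma\mm(\hD_t-(p_t-c))$, the update rule gives
\begin{equation}\label{eq:rec}
\zeta_{t+1}=(1-\gamma)\zeta_t+\eta_t,\qquad\xi_{t+1}=\xi_t+\nu_t,\qquad
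z_{t+1}-z_t=\gamma\mm(p_t-y_t)-\gamma\zeta_t+\eta_t+\nu_t .
\end{equation}
We will show that each stage begins with
\begin{equation}\label{eq:start}
V\le2\Lambda^2\rho^2,\qquad\norm\zeta_\infty\le\rho/\Lambda,\qquad\norm\xi_\infty\le1-\rho/2 .
\end{equation}
In such a stage, call time $t$ \emph{good} if $V_t\le4\Lambda^2\rho^2$, $\norm{\zeta_t}_\infty\le2\rho/\Lambda$ and $\norm{\xi_t-\xi_0}_\infty\le\rho/\Lambda$. Time $0$ is good.

\begin{lemma}\label{lem:good}
If a stage begins with \eqref{eq:start} and $t$ is good, then
\[
\norm{y_t}_1,\norm{p_t}_1\le5\Lambda^2,\qquad\norm{p_t-y_t}_1\le7\Lambda^2\rho,\qquad\norm{p_t-c}_1\le15\Lambda^2\rho .
\]
In particular, $\norm c_1+\rho^{-1}\norm{p_t-c}_1\le\Lambda^3$.
\end{lemma}
\begin{proof}
For $s\ge0$ we have $s\ln s-s\ge-\Lambda s-e^{-\Lambda}$. Also $\langle y_t,z_t\rangle\le-\norm{y_t}_1^2+2\norm{y_t}_1$, because $\norm{\xi_t+\zeta_t}_\infty\le2$. Hence
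\[
4\Lambda^2\ge V_t\ge\norm{y_t}_1^2-(\Lambda+2)\norm{y_t}_1+\norm{p_t}_1-1,
\]
which gives the first claim. The second follows from \eqref{eq:pinsker}.

For the third, recall that $c=p_0$. Expanding the definition of $\KL$, and then using $z=\mm y+\xi+\zeta$ and $(y_t-y_0)^\top\mm(y_t-y_0)\le0$, we get
\[
\KL(y_t\|p_0)+\KL(y_0\|p_t)=V_t+V_0+\langle y_t-y_0,z_t-z_0\rangle
\le6\Lambda^2\rho^2+\frac{4\rho}\Lambda\norm{y_t-y_0}_1 .
\]
Let $X=\norm{y_t-p_0}_1$. By \eqref{eq:pinsker} and the second claim at time $0$,
\[
\frac{X^2}{10\Lambda^2}\le6\Lambda^2\rho^2+\frac{4\rho}\Lambda\,(X+7\Lambda^2\rho).
\]
So $X\le8\Lambda^2\rho$, and the triangle inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:stage}
If a stage of the while loop begins with \eqref{eq:start}, then except with negligible probability all its times are good and the next stage begins with \eqref{eq:start} at scale $\rho/2$.
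\end{lemma}
\begin{proof}
Let $b=12\beta\gamma\Lambda^5\rho$. Then $Tb^2=O(\Lambda^{-11}\rho^2)\le\kappa^2$. Suppose times $0,\dots,t$ are good. By Lemma~\ref{lem:good} the guarantees of the oracle apply, so $\eta_t$ and $\nu_t$ have conditional mean zero and $\norm{\eta_t}_\infty\le b$. By Lemma~\ref{lem:steps}, the vector $g=z_{t+1}-z_t$ has $\norm g_\infty\le b+b_t\le1$.

Convexity gives $\KL(y_{t+1}\|p_t)\le(1-\gamma)V_t$. We also have $e^s\le1+s+s^2$ for $|s|\le1$, and $p_t-y_{t+1}=(1-\gamma)(p_t-y_t)$. Therefore
\begin{align*}
V_{t+1}&=\KL(y_{t+1}\|p_t)+\langle p_t,\exp(g)-\1\rangle-\langle y_{t+1},g\rangle\\
&\le(1-\gamma)V_t+(1-\gamma)\langle p_t-y_t,g\rangle+5\Lambda^2(b+b_t)^2\\
&\le(1-\gamma)V_t+14\gamma\Lambda\rho^2+(1-\gamma)\langle p_t-y_t,\eta_t+\nu_t\rangle+5\Lambda^2(b+b_t)^2 .
\end{align*}
The last line uses \eqref{eq:rec}, the inequality $(p_t-y_t)^\top\mm(p_t-y_t)\le0$, and $|\langle p_t-y_t,\zeta_t\rangle|\le14\Lambda\rho^2$.

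Unroll this inequality and the first two recursions in \eqref{eq:rec}. The random terms form sums of martingale differences with coefficients in $[0,1]$, which we stop at the first time that is not good. We have $\sum_t(b+b_t)^2\le4\kappa^2$ and $\norm{p_t-y_t}_1\le7\Lambda^2\rho$. Apply Azuma's inequality for each $t$ and each coordinate. Except with negligible probability, whenever all times before $t$ are good,
\begin{gather*}
\norm{\zeta_t}_\infty\le(1-\gamma)^t\rho/\Lambda+O(\sqrt\Lambda\,\kappa),\qquad
\norm{\xi_t-\xi_0}_\infty=O(\sqrt\Lambda\,\kappa),\\
V_t\le(1-\gamma)^tV_0+14\Lambda\rho^2+O(\Lambda^{5/2}\rho\kappa+\Lambda^2\kappa^2)\le2(1-\gamma)^t\Lambda^2\rho^2+15\Lambda\rho^2 .
\end{gather*}
As $\kappa=\rho\Lambda^{-5}$, time $t$ is then good too. By induction all times are good. Since $(1-\gamma)^T\le e^{-10}$, we get $V_T\le2\Lambda^2(\rho/2)^2$.

Line~\ref{line:anchor} and the change of anchor to $p_T$ leave $V$ unchanged. They add to $\xi$, and subtract from $\zeta$, the vector $\mm(\bar\Delta-(p_T-c))$, where $\bar\Delta$ is the average in Line~\ref{line:anchor}. This is a sum of $T$ martingale differences of $\ell_\infty$ norm at most $b$, so its norm is $O(\sqrt\Lambda\,\kappa)$ except with negligible probability. Afterwards $\norm\zeta_\infty\le\rho/(2\Lambda)$ and $\norm\xi_\infty\le1-\rho/4$, as required.
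\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
The last column of $\mb$ is zero, so initially $z=-\Lambda\1$. Then $V\le\Lambda^2+\Lambda\ln\Lambda\le2\Lambda^2$, and $\zeta=-\xi=\mm c$ has negligible norm. Thus \eqref{eq:start} holds at $\rho=1$. By Lemma~\ref{lem:stage} it holds at the start of every stage, and by Lemma~\ref{lem:good} the condition in Definition~\ref{def:oracle} holds throughout.

In the last stage $\rho\le1/(\beta\Lambda^3)$, so $\norm{p-y}_1\le1/(2\beta)$ and $\norm{z-\mm p}_\infty\le3$. In other words,
\begin{equation}\label{eq:fixed}
\big|\,\beta[\mb p]_j-\ln p_j-\norm p_1\big|\le3\quad\text{for all }j .
\end{equation}
Let $s=\sum_{j<N}p_j$. The last row of $\mb$ is zero, so \eqref{eq:fixed} gives $p_N\le e^3$. Since $p>0$ and $p^\top\mb p=0$, some $j<N$ has $[\mb p]_j\ge0$. For this $j$, \eqref{eq:fixed} gives $s\ge p_j\ge\exp(-3-e^3-s)$. Hence $s$ is at least an absolute positive constant.

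The vector $\bar x$ averages $T\ge\beta^2\Lambda^{21}$ vectors with conditional mean $p$ and $\ell_1$ norm at most $\Lambda^5$. By Azuma's inequality, except with negligible probability, $\norm{\beta\mb(\bar x-p)}_\infty\le1$ and $\sum_{j<N}\bar x_j\ge s/2$. Combining this with \eqref{eq:fixed} and $\norm p_1\le5\Lambda^2$ gives $\beta[\mb\bar x]_j\le6\Lambda^2$ for all $j$. On the support of $\bar x$ we have $\ln p_j\ge-2\Lambda$, and so $\beta[\mb\bar x]_j\ge-2\Lambda-4$.

Setting the last coordinate of $\bar x$ to zero does not change $\mb\bar x$. After normalization, Lemma~\ref{lem:sym} applies with $\delta=O(\Lambda^2/\beta)=O(\eps/\Lambda)\le\eps/45$.
\end{proof}

\section{Quantum estimation and amplification}\label{app:quantum}

We use three known facts about a circuit that accepts with probability $\theta$.
\begin{itemize}
\item Amplitude estimation, followed by taking a median, finds $\theta$ within $\delta'$, with negligible failure probability, from $O(\Lambda/\delta')$ uses of the circuit and its inverse \cite{BHMT02}.
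\item One round of amplitude amplification makes three uses and two reflections, and multiplies the accepting component of the state by $3-4\theta$, up to a global sign \cite{BHMT02}.
\item The controlled phase $e^{i\theta}$ can be implemented with error $\delta''$ from $O(\log(1/\delta''))$ uses \cite{GAW19}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Run the sampling procedure for $v$ reversibly on a uniform superposition of random bits. If it returns $(i,\vartheta)$, query $\mg_{ji}$ and accept with probability $\frac12(1+\vartheta\mg_{ji}/\omega)$. This circuit is controlled on $j$, costs $\tO(1)$, and accepts with probability $\theta=\frac12(1+[\mg v]_j/\omega)$. It suffices to estimate $\theta$ within $\delta'=\min\{1,\delta/(2\omega)\}$. Amplitude estimation gives (a).

For (b) we randomize the phase, following \cite{vACGN23}. Choose a uniform sign $s$ and an independent uniform angle $\varphi$. Run phase estimation on $e^{i(s\theta+\varphi)}$ with accuracy $\delta'$ and negligible failure probability. This uses the controlled phase $O(\Lambda/\delta')$ times. Write the result as $s\theta+\varphi+d$ modulo $2\pi$. The angle $s\theta+\varphi$ is uniform and independent of $s$, so the error $d$ is independent of $s$. Subtract $\varphi$, multiply by $s$, and take the representative in $(-\pi,\pi]$. When $|d|\le\delta'$, the result is $\theta+sd$. So except with negligible probability it equals $\theta+sd\cdot\1_{|d|\le\delta'}$, which has mean $\theta$. Discretizing $\varphi$ and approximating the controlled phase change the output law negligibly.

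For (c) we use the Poisson estimator \cite{BPRF06}. Let $g=[\mg v]_j$, and let $g_0,g_1,\dots$ be independent estimates from (b) with accuracy $\delta/(5\Lambda)$. Let $J$ be Poisson with mean $1$, and output
\[
e^{g_0}\prod_{i=1}^J(1+g_i-g_0).
\]
Since $\E[(1+y)^J]=e^y$, the mean given $g_0$ is $e^{g_0}e^{g-g_0}=e^g$. Capping $J$ at $\Lambda$ changes the mean by a negligible relative amount, because each factor lies in $[0,2]$ and $\sum_{i>\Lambda}2^i/i!$ is negligible. With the cap, the logarithm of the output is within $(1+4\Lambda)\delta/(5\Lambda)\le\delta$ of $g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
We follow the recursion of \cite{HMW03,AKV23}. Let $\mathcal B_0$ prepare the label and apply $\mathcal T_0$. Say that $\mathcal B_\ell$ accepts if $\mathcal T_0,\dots,\mathcal T_\ell$ all accept, and let $s_\ell$ be the probability of this. Obtain $\mathcal B_{\ell+1}$ by applying one round of amplitude amplification to $\mathcal B_\ell$, followed by $\mathcal T_{\ell+1}$.

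By induction, the accepting component of $\mathcal B_\ell$ equals that of the unamplified sequence of tests, multiplied by the scalar $\pm\prod_{i<\ell}(3-4s_i)$. This proves the claim about the conditional law. It also gives $s_\ell\le9^\ell\theta_\ell$, since $|3-4s_i|\le3$. If $\sum_{\ell<L}9^\ell\theta_\ell\le\frac18$, then
\[
s_L=9^L\theta_L\prod_{\ell<L}\Big(1-\frac43s_\ell\Big)^2\ge9^L\theta_L\Big(1-\frac83\sum_{\ell<L}s_\ell\Big)\ge\frac23\cdot9^L\theta_L .
\]
The circuit $\mathcal B_\ell$ acts on $\tO(3^\ell K)$ qubits, which bounds the cost of the two reflections. The costs therefore satisfy $\mathrm{cost}(\mathcal B_{\ell+1})\le3\,\mathrm{cost}(\mathcal B_\ell)+\tO(3^\ell K)$, and so $\mathrm{cost}(\mathcal B_L)=\tO(3^LK)$.
\end{proof}

\end{document}
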